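# A Converse to the Canonical Assumption for Self-Normalized Processes with Applications

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary: 60E15, 60G42, 60G44; Secondary: 46B09, 60G40, 62F03

Keywords: self-normalization, canonical assumption, method of mixtures, Skorokhod embedding, sub-Gaussian comparison, hypothesis testing

**Abstract**

We prove the following converse to the *canonical assumption*. If $A\in\mathbb R^d$ and $B>0$ satisfy $E[\exp(\langle\theta,A\rangle-|\theta|^2B^2/2)]\le1$ for all $\theta$, then there are a Brownian motion $W$ and a (randomized) stopping time $\tau$ with

$$A=E[W_\tau\mid A,B],\qquad E[\tau\mid A,B]\le CB^2\log\log(e^e\vee B\vee B^{-1}),$$

where $C$ is an absolute constant. The iterated logarithm has the best order among dimension-free bounds, and no constant can replace it even for $d=1$. When $B^2I$ is replaced by a random matrix with values in a compact convex set $\mathcal V$, we show that $A$ is a conditional expectation of $Cd^{1/4}$ times a mixture of centered Gaussian vectors with covariances in $\mathcal V$. The order $d^{1/4}$ is optimal. As applications, we obtain an exponential inequality for square-integrable martingale differences in an arbitrary finite-dimensional norm, and we show that the canonical assumption gives a dimension-free Azuma-type bound in a Banach space exactly when the space is isomorphic to a Hilbert space.

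## 1 Introduction

A statistic is self-normalized when it is divided by a measure of scale computed from the same data. Student's $t$-statistic is the classical example, and standardized least squares estimates in adaptive experiments are another. Much of the theory, surveyed by de la Peña, Lai and Shao (2009), is derived from one hypothesis on the numerator and the normalizer. For a random vector $A$ in $\mathbb R^d$ and a random variable $B>0$, it reads

$$\textit{Canonical Assumption:}\quad E\Big[\exp\Big(\langle\theta,A\rangle-\frac{|\theta|^2}{2}B^2\Big)\Big]\le1,\quad\theta\in\mathbb R^d.\tag{1.1}$$

For a random positive semidefinite matrix $V$, it reads

$$E\Big[\exp\Big(\langle\theta,A\rangle-\frac12\theta'V\theta\Big)\Big]\le1,\quad\theta\in\mathbb R^d.\tag{1.2}$$

We call such pairs *canonical*. They arise from continuous local martingales, from conditionally symmetric sums (de la Peña, 1999) and from square-integrable martingale differences (Bercu and Touati, 2008).

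The assumption is used through the method of mixtures, that is, by integrating it in $\theta$. For $d=1$, de la Peña, Klass and Lai (2004) show in this way that $A/\sqrt{B^2+(E[B])^2}$ has a sub-Gaussian tail. De la Peña and Pang (2009) prove the same for

$$\frac{A}{\sqrt{B^2+(E[|A|^p])^{2/p}}},\qquad p\ge1,\tag{1.3}$$

and point out how much freedom (1.1) leaves in the choice of $B$. Under (1.2), the method gives, for nonrandom positive definite $Q$,

$$P\big(A'(V+Q)^{-1}A\ge\log\det(I+Q^{-1}V)+2x^2\big)\le e^{-x^2};\tag{1.4}$$

see de la Peña, Klass and Lai (2009) and Abbasi-Yadkori, Pál and Szepesvári (2011). Chen et al. (2026) and Janz (2026) contain recent developments.

Once a martingale has been replaced by (1.1) or (1.2), its filtration is forgotten. We ask how much is lost in this step. Conditioning a stopped Brownian motion and its stopping time on any $\sigma$-field produces a canonical pair, by Jensen's inequality. Does every canonical pair arise in this way, up to a constant?

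For a *nonrandom* normalizer the answer is yes. This is the sub-Gaussian comparison theorem of Talagrand (1987), in the strengthened form due to van Handel (2025). We know of no earlier answer for random normalizers, and we find that the scalar and matrix cases differ sharply.

For a scalar normalizer the answer is no, but in every dimension the loss is at most an iterated logarithm (Theorems 2.1 and 2.2). For the normalizer in (1.3), the loss is bounded over all canonical pairs if and only if $p>2$. Bounds on nonnegative functionals that are convex in the position and nonincreasing in time pass from Brownian motion to canonical pairs with absolute constants (Theorem 2.3).

For a matrix normalizer confined to a compact convex set, the worst-case loss has the exact order $d^{1/4}$ (Theorem 3.2). The upper bound comes from a new exponential inequality (Theorem 3.1). A loss occurs for familiar norms as well. The dimension-free martingale bounds of Pinelis (1994) follow from (1.2) only in spaces isomorphic to a Hilbert space. For the operator norm of $m\times m$ matrices, (1.2) gives exactly the order $m^{1/4}$, where martingales give $\sqrt{\log m}$ (Theorem 4.2). These lower bounds apply to the method of mixtures with any mixing distribution.

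Scalar normalizers are treated in §2 and matrix normalizers in §3. In §4 we turn to martingale difference sequences in normed spaces, and in §5 to hypothesis testing. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $|\cdot|$ is the Euclidean norm, $G$ is a standard normal vector, and $\preceq$ is the positive semidefinite order.

## 2 Brownian Representations

Let $A$ and $D\ge0$ be defined on $(\Omega,\mathscr F,P)$. We call $D$ a *Brownian clock* for $A$ if some extension of the space carries a filtration, a $d$-dimensional Brownian motion $W$ in that filtration, and a finite stopping time $\tau$ such that, almost surely,

$$E[|W_\tau|\mid\mathscr F]<\infty,\qquad E[W_\tau\mid\mathscr F]=A,\qquad E[\tau\mid\mathscr F]\le D.$$

If $B^2$ is a Brownian clock for $A$, then (1.1) holds by Jensen's inequality. In this section we prove the converse statements. Write $m_p=\sup_{|u|=1}(E[|\langle u,A\rangle|^p])^{1/p}$.

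**Theorem 2.1.** *Let $(A,B)$ satisfy (1.1), with $B>0$ and $d\ge1$. Then*

$$CB^2\log\log(e^e\vee B\vee B^{-1})\tag{2.1}$$

*is a Brownian clock for $A$. If $m_p<\infty$ for some $p>2$, then so is*

$$C\Big(1+\log\frac{p}{p-2}\Big)(B^2+m_p^2).\tag{2.2}$$

**Theorem 2.2.** *Let $d\ge1$, let $R$ exceed a sufficiently large absolute constant, and put $\Lambda=\log\log R$. There is a canonical pair in $\mathbb R^d$ with $1\le B\le R$ and $m_2\le1$ such that $\kappa B^2$ is a Brownian clock for $A$ only if*

$$\kappa\ge\frac{c\Lambda}{\log(e+\Lambda/d)}.$$

**Theorem 2.3.** *Let $(A,B)$ satisfy (1.1). Let $F:\mathbb R^d\times(0,\infty)\to[0,\infty)$ be Borel, convex in its first argument and nonincreasing in its second. Then*

$$E[F(A,CB^2)]\le8\sup_\tau E[F(W_\tau,\tau)],$$

*where the supremum is over randomized stopping times taking finitely many positive values.*

**Remark 2.1.** Taking $d\ge\Lambda$ in Theorem 2.2 shows that the order in (2.1) is optimal among dimension-free bounds. For fixed $d$ the lower bound is $\Lambda/\log\Lambda$, which is still unbounded. We do not close the gap of $\log\Lambda$ in that case.

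**Remark 2.2.** The pairs in Theorem 2.2 have $B^2+m_p^2\le2B^2$ for $p\le2$. Hence a fixed multiple of the squared denominator in (1.3) is a Brownian clock for all canonical pairs if and only if $p>2$.

We use the following theorem of van Handel (2025). Remark 3.3 explains how it also follows from Talagrand's theorem by an argument given in §3.

**Lemma 2.1.** *If $Y$ is centered and $E[\exp(\langle u,Y\rangle^2/b^2)]\le2$ for all unit vectors $u$, then $Y$ can be coupled with $G$ so that $Y=E[CbG\mid Y]$.*

By Jensen's inequality, the bound 2 may be replaced by any absolute constant. The next lemma localizes (1.1) to one scale. For $b>0$ put

$$s(b)=E[1\wedge(B^2/b^2)],\qquad\Psi(b)=b^2s(b)=E[B^2\wedge b^2].$$

**Lemma 2.2.** *Under (1.1), for every unit vector $u$ and every event $H\subset\{B\le b\}$,*

$$E\big[e^{\langle u,A\rangle^2/(4b^2)};H\big]\le P(H)+\sqrt2\,s(b),\qquad\big|E[A;B\le b]\big|\le b\,s(b).$$

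*Proof.* By scaling take $b=1$, and let $X=\langle u,A\rangle$. Integrating (1.1) over $\theta=\lambda u$, with $\lambda$ standard normal, gives $E[(1+B^2)^{-1/2}e^{X^2/(2+2B^2)}]\le1$. Therefore

$$E\big[(1+B^2)^{-1/2}\big(e^{X^2/(2+2B^2)}-1\big)\big]\le E\big[1-(1+B^2)^{-1/2}\big]\le s(1).$$

The integrand on the left is nonnegative, and on $H$ it is at least $(e^{X^2/4}-1)/\sqrt2$. This proves the first bound. Next, (1.1) gives $E[e^{\pm X-B^2/2}-1;B\le1]\le P(B>1)$. Since $e^z-1\ge z$, the second bound follows. □

The main step is the following criterion.

**Lemma 2.3.** *Let $(A,B)$ be canonical, with $B=b_k$ on the cells $\Omega_k$ of a countable partition, and let $p_k=P(\Omega_k)>0$. Let $\pi_k\ge0$ with $\sum_k\pi_k\le1$, and put $q_k=p_k+\pi_ks(b_k)$. Suppose that for all $k$ and all unit vectors $u$,*

$$E\big[e^{\langle u,A\rangle^2/(8b_k^2)};\Omega_k\big]\le4q_k.\tag{2.3}$$

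*Then $CB^2$ is a Brownian clock for $A$.*

*Proof.* Lemma 2.1 will handle the fluctuation of $A$ on each cell. The difficulty is that $A$ need not be centered on the cells. Its means must be moved between scales without spending much time on outcomes where $B$ is small.

*Step 1: choice of scales.* We use a discretization familiar from interpolation theory; see Brudnyi and Krugljak (1991). Both $s$ and $\Psi$ are continuous, $\Psi$ is nondecreasing, and $s$ decreases from $s(0)=1$ to $s(\infty)=0$. Let $\beta_{-1}=0$ and choose $\beta_0$ with $s(\beta_0)=1/4$. Writing $s_j=s(\beta_j)$ and $\Psi_j=\Psi(\beta_j)$, define

$$\beta_{j+1}=\inf\{b:\Psi(b)\ge4\Psi_j\ \text{and}\ s(b)\le s_j/4\}.$$

If $\beta_{j+1}$ is finite, then $\beta_{j+1}\ge4\beta_j$, and one of the two inequalities is an equality at $\beta_{j+1}$. If it is infinite, then $\Psi(\infty)=E[B^2]\le4\Psi_j$, and $j$ is the last index.

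Put $c_{-1}=0$. For $j\ge0$, put $c_j=\beta_{j+1}$ if $\Psi(\beta_{j+1})\le4\Psi_j$, and $c_j=\beta_j$ otherwise. In all cases

$$s(c_{j-1})\le4s_j,\qquad\Psi(c_j)\le4\Psi_j.\tag{2.4}$$

Let $j(k)$ be the index $j$ with $c_{j-1}<b_k\le c_j$. We have $P(B>b)\le s(b)$ and $E[B^2;B\le b]\le\Psi(b)$, so (2.4) gives

$$\sum_{k:\,j(k)=j}q_k\le8s_j,\qquad\sum_{k:\,j(k)=j}q_kb_k^2\le8\Psi_j.\tag{2.5}$$

In particular $\sum_{k:\,j(k)=j}q_kb_k<\infty$. Define

$$r_j=\big(1\wedge(B^2/\beta_j^2)\big)\mathbf 1\{\beta_{j-1}<B\le\beta_{j+1}\},\qquad\rho_j=r_j/E[r_j].$$

At most two of the $r_j$ are nonzero at any outcome. Also $E[r_j]\ge s_j-\Psi_{j-1}/\beta_j^2-s_{j+1}$. Hence

$$E[r_j]\ge s_j/2,\qquad\sum_jr_j\le2,\qquad\sum_j\beta_j^2r_j\le2B^2.\tag{2.6}$$

*Step 2: the means.* Let $\mu_k=E[A;\Omega_k]$ and $\nu_j=E[A;B\le c_j]$, with $\nu_{-1}=0$. By (2.3) and $|z|\le e^{z^2}$, we have $E[|\langle u,A\rangle|;\Omega_k]\le12q_kb_k$. So these expectations exist, $|\mu_k|\le12q_kb_k$, and

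$$\sum_{k:\,j(k)=j}\mu_k=\nu_j-\nu_{j-1}.$$

If $\beta_{j+1}<\infty$, Lemma 2.2 and (2.4) give

$$|\nu_j|^2\le\Psi(c_j)s(c_j)\le16\Psi_js_{j+1}.\tag{2.7}$$

If $\beta_{j+1}=\infty$, then $bs(b)=\Psi(b)/b\to0$ as $b\to\infty$, and Lemma 2.2 gives $\nu_j=0$.

*Step 3: splitting into centered pieces.* Let $\delta=1/37$. Given $\mathscr F$, draw a label $J$ and a sign, and define $Y$, according to the following table. There is a link $j$ for each $j\ge0$ with $\beta_{j+1}<\infty$.

| Label | Sign | Conditional probability | Value of $Y$ |
|---|---|---|---|
| cell $k$ | $+$ | $\delta\mathbf 1_{\Omega_k}$ | $A/\delta$ |
| cell $k$ | $-$ | $\delta q_k\rho_{j(k)}$ | $-\mu_k/(\delta q_k)$ |
| link $j$ | $+$ | $\delta r_j$ | $\nu_j/(\delta E[r_j])$ |
| link $j$ | $-$ | $\delta r_{j+1}$ | $-\nu_j/(\delta E[r_{j+1}])$ |

By (2.5) and (2.6), the probabilities sum to at most $\delta(1+32+4)=1$. With the remaining probability use an empty label and set $Y=0$. Then $E[Y\mid J]=0$, and

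$$E[Y\mid\mathscr F]=A-\sum_j(\nu_j-\nu_{j-1})\rho_j+\sum_{j:\,\beta_{j+1}<\infty}\nu_j(\rho_j-\rho_{j+1})=A.$$

*Step 4: embedding the pieces.* The label "cell $k$" has probability $\delta(p_k+q_k)$. Given this label, (2.3) and $|\mu_k|\le12q_kb_k$ show that $\exp(\delta^2\langle u,Y\rangle^2/(8b_k^2))$ has mean at most $4+e^{18}$. By Lemma 2.1 we can couple $Y$ with a Brownian motion so that $E[W_\tau\mid Y]=Y$ for $\tau=Cb_k^2$.

Given the label "link $j$" with $\nu_j\ne0$, the vector $Y$ is centered and takes two values, $x_+u$ and $-x_-u$, where $u=\nu_j/|\nu_j|$. Let $\tau$ be the exit time of $\langle u,W\rangle$ from $(-x_-,x_+)$, and match the exit side to the sign. The components of $W$ orthogonal to $u$ are independent of $\langle u,W\rangle$, so again $E[W_\tau\mid Y]=Y$. By (2.6), $x_+\le C|\nu_j|/s_j$ and $x_-\le C|\nu_j|/s_{j+1}$. The classical formula for conditional exit times and (2.7) now give

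$$E[\tau\mid+]=\frac{x_+^2+2x_+x_-}{3}\le\frac{C|\nu_j|^2}{s_js_{j+1}}\le C\beta_j^2,\qquad E[\tau\mid-]=\frac{x_-^2+2x_+x_-}{3}\le\frac{C|\nu_j|^2}{s_{j+1}^2}\le C\beta_{j+1}^2.$$

For all other labels, take an independent Brownian motion and $\tau=0$.

Given $\mathscr F$, the label and the sign, draw $W$ from its conditional law given $Y$ in the coupling for that label. Conditionally on $J$, the process $W$ is a Brownian motion. It is therefore a Brownian motion in the filtration $\sigma(J,W_v:v\le t)$, and $\tau$ is a stopping time of this filtration.

On $\{B\le b\}$, only labels belonging to finitely many indices $j$ occur. Since $E[|W_\tau|;J=\text{cell }k]\le C\sqrt d\,q_kb_k$, it follows that $E[|W_\tau|;B\le b]<\infty$. Thus $E[W_\tau\mid\mathscr F]=E[Y\mid\mathscr F]=A$. Finally, by (2.5) and (2.6),

$$E[\tau\mid\mathscr F]\le C\Big(B^2+\sum_j\rho_j\sum_{k:\,j(k)=j}q_kb_k^2+\sum_j\beta_j^2r_j\Big)\le C\Big(B^2+\sum_j\beta_j^2r_j\Big)\le CB^2.\qquad\square$$

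*Proof of Theorem 2.1.* Increasing $B$ preserves (1.1). We apply Lemma 2.3 to a larger normalizer $\tilde B$, whose function $s$ we denote by $\tilde s$. Null cells are discarded. For a unit vector $u$, put $Z_k=\exp(\langle u,A\rangle^2/4^{k+1})$.

For (2.1), let $\Omega_k=\{2^{k-1}<B\le2^k\}$ for $k\in\mathbb Z$, and set

$$\pi_k=\frac1{3(1+|k|)^2},\qquad\kappa_k=\log\frac e{\pi_k},\qquad\tilde B=b_k=2^k\sqrt{\kappa_k}\ \text{ on }\Omega_k.$$

Since $\tilde B\ge B$, we have $s(2^k)\le\kappa_k\tilde s(b_k)$. For $z,\kappa\ge1$, considering the cases $z\le e^{2\kappa}$ and $z>e^{2\kappa}$ shows that $z^{1/(2\kappa)}\le e+e^{1-2\kappa}z$. By Lemma 2.2,

$$E\big[Z_k^{1/(2\kappa_k)};\Omega_k\big]\le ep_k+e^{1-2\kappa_k}\big(p_k+\sqrt2\,\kappa_k\tilde s(b_k)\big)\le4\big(p_k+\pi_k\tilde s(b_k)\big).$$

This is (2.3) for $(A,\tilde B)$, and (2.1) follows.

For (2.2), the case $m_p=0$ is trivial, so we scale to $m_p=1$. Replace $B$ by $\sqrt{B^2+1}$ and define $\Omega_k$ as before, now for $k\ge1$. Let $\kappa=1+\log(p/(p-2))$ and $\tilde B=b_k=2^k\sqrt\kappa$ on $\Omega_k$. Then $4^{-k}\le s(2^k)\le\tilde s(b_k)$.

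On $H=\Omega_k\cap\{Z_k>e^{2\kappa}\}$ we have $|\langle u,A\rangle|>2^k$, so $P(H)\le2^{-kp}\le2^{-k(p-2)}s(2^k)$. Also $Z_k^{1/(2\kappa)}\le e^{1-\kappa}Z_k^{1/2}$ on $H$. The Cauchy–Schwarz inequality and Lemma 2.2 give

$$E\big[Z_k^{1/(2\kappa)};\Omega_k\big]\le ep_k+e^{1-\kappa}\big(P(H)E[Z_k;H]\big)^{1/2}\le ep_k+2e^{1-\kappa}2^{-k(p-2)/2}\tilde s(b_k).$$

Thus (2.3) holds with $\pi_k=\frac12e^{1-\kappa}2^{-k(p-2)/2}$. These numbers sum to at most $3/(2p)<1$, because $\sum_{k\ge1}2^{-k(p-2)/2}\le3/(p-2)$. Lemma 2.3 gives (2.2). □

All our examples use the functions $h(z)=\cosh(az)e^{-z^2/2}$ and $\bar h(z)=\cosh(az)\wedge e^{a^2/2}$, where $a>0$. They satisfy

$$h(z)\le\bar h(z)\le1+e^{a^2/2}z^2.\tag{2.8}$$

The first inequality follows from $a|z|-z^2/2\le a^2/2$. The second is clear for $|z|>1$, and for $|z|\le1$ it follows from $\cosh(az)-1\le z^2(\cosh a-1)$.

*Proof of Theorem 2.2.* Let $n$ be the largest integer with $2n^{2n}\le R$, so that $\log n$ is comparable to $\Lambda$. For $1\le k\le n$ put

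$$a^2=2\log n,\quad L=n^2,\quad b_k=L^k,\quad d'=d\wedge n,\quad w=\frac1{2n(1+2a^2/d')},\quad p_k=\frac w{b_k^2}.$$

Let $u_1,\dots,u_n$ run cyclically through $d'$ coordinate vectors, so that each is used at most $2n/d'$ times. Let $(A,B^2)=(\pm ab_ku_k,\,1+b_k^2)$ with probability $p_k/2$ for each sign, and $(A,B^2)=(0,1)$ otherwise. Then $1\le B\le R$, $E[B^2]\le2$, and $m_2^2\le2nwa^2/d'\le1$.

We first check (1.1). Its left side is at most

$$e^{-|\theta|^2/2}\Big(1+\sum_kp_k\big[h(b_k\langle\theta,u_k\rangle)-1\big]\Big).$$

We have $h(z)-1\le a^2z^2$ for $|z|\le1/a$, and $h(z)\le1$ for $|z|\ge2a$. For a given coordinate $\theta_i$, at most one of the numbers $b_k|\theta_i|$ lies strictly between $1/a$ and $2a$, since $L\ge2a^2$. To that one we apply (2.8). The terms belonging to this coordinate therefore sum to at most $w\theta_i^2(2na^2/d'+n)=\theta_i^2/2$. This proves (1.1).

Now suppose that $\kappa B^2$ is a Brownian clock for $A$, so that $E[\tau]\le2\kappa$. Put $t_k=2\kappa b_k^2$. The $n$ intervals $(t_k/L,t_kL]$ are disjoint. Hence for some $k$ the variable

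$$\eta=\tau\wedge(t_kL)-\tau\wedge(t_k/L)$$

has mean at most $2\kappa/n$. Fix this $k$ and let $H=\{A=ab_ku_k\}$. Then $P(H)=p_k/2$ and $E[\tau\mid H]\le t_k$. Write $\langle u_k,W_\tau\rangle=N_0+N_1+N_2$ by splitting the path at the times $\tau\wedge(t_k/L)$ and $\tau\wedge(t_kL)$.

Since $E[e^{\lambda N_0}]\le e^{\lambda^2t_k/(2L)}$ for all $\lambda$, Jensen's inequality gives, for large $n$,

$$E[N_0\mid H]\le\big(2(t_k/L)\log(1/P(H))\big)^{1/2}\le\sqrt{t_k}.$$

Here we used $\log(1/P(H))\le Cn\log n$. Next, $N_2$ vanishes unless $\tau>t_kL$, and $P(\tau>t_kL\mid H)\le1/L$. Since $E[N_2^2]\le2\kappa$, the Cauchy–Schwarz inequality gives, for large $n$,

$$E[N_2\mid H]\le\Big(\frac{2\kappa}{LP(H)}\Big)^{1/2}=\Big(\frac{2t_k}{Lw}\Big)^{1/2}\le\sqrt{t_k}.$$

Therefore $y=E[N_1\mid H]/\sqrt{t_k}$ satisfies $y\ge a/\sqrt{2\kappa}-2$.

Suppose $y>0$, and let $\phi(z)=e^z-1-z$ and $\lambda=y/\sqrt{t_k}$. By optional stopping, $E[\phi(\lambda N_1-\lambda^2\eta/2)]\le\lambda^2E[\eta]/2$. The function $\phi$ is nonnegative, convex, and increasing on $[0,\infty)$. Jensen's inequality on $H$ thus gives

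$$P(H)\,\phi(y^2/2)\le\frac{y^2}{2nb_k^2}.$$

Comparing power series shows that $\phi(z)/z\ge e^{z/2}-1$ for $z>0$. Hence $e^{y^2/4}\le1+2/(nw)=5+8a^2/d'$. Whatever the sign of $y$, we conclude that

$$a/\sqrt{2\kappa}\le2+2\sqrt{\log(5+8a^2/d')}.$$

Since $a^2/d'\le1+a^2/d$, this is the stated bound. □

*Proof of Theorem 2.3.* Let $\Omega_k=\{2^{k-1}<B\le2^k\}$ and $p_k=P(\Omega_k)$. For $|k|\le N$, take independent variables $A_k$ and $\zeta_k$. Here $A_k$ has the law of $A$ given $\Omega_k$ (take $A_k=0$ if $p_k=0$), and $\zeta_k$ equals $\pm1$ with probability $p_k/4$ each and is $0$ otherwise. Put $Y_k=\zeta_kA_k$.

By Lemma 2.2, $Y_k$ satisfies the hypothesis of Lemma 2.1 with $b=2^{k+1}$. With $t_k=C4^k$, we can therefore construct, independently for different $k$, vectors $\Delta_k\sim N(0,(t_k-t_{k-1})I)$ with $E[\Delta_k\mid\zeta_k,Y_k]=Y_k$. Using independent Brownian bridges and end pieces, build a Brownian motion with $W_{t_k}-W_{t_{k-1}}=\Delta_k$. Reveal $\zeta_k$ at time $t_k$. Let $\tau$ be the first $t_k$ with $\zeta_k\ne0$, or $t_N$ if there is none.

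Given all the $(\zeta_j,Y_j)$, the mean of $W_\tau$ is $Y_k$ when $\tau=t_k$. Also $P(\zeta_j=0\text{ for all }j<k)\ge1/2$. Keeping only the outcomes that stop with $\zeta_k=1$ and using Jensen's inequality, we get

$$E[F(W_\tau,\tau)]\ge\frac18\sum_{|k|\le N}E[F(A,t_k);\Omega_k].$$

Since $t_k\le4CB^2$ on $\Omega_k$, letting $N\to\infty$ completes the proof. □

## 3 Exponential Inequalities for Matrix Normalizers

For a bounded set $\mathcal T\subset\mathbb R^d$ containing $0$, let $\|v\|_{\mathcal T}=\sup_{t\in\mathcal T}\langle t,v\rangle$. Every norm has this form. For a compact convex set $\mathcal V$ of positive semidefinite matrices, put

$$\Gamma=\max_{\Sigma\in\mathcal V}E\big[\|\Sigma^{1/2}G\|_{\mathcal T}\big],\qquad\sigma^2=\sup_{\Sigma\in\mathcal V,\ t\in\mathcal T}t'\Sigma t.\tag{3.1}$$

Then $\sigma/\sqrt{2\pi}\le\Gamma\le\sigma\sqrt d$.

**Theorem 3.1.** *Let $(A,V)$ satisfy (1.2). Let $Q$ be nonrandom and positive definite, let $k,r>0$, and put*

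$$H=\Big\{\log\det(I+Q^{-1}V)\le k,\ \ \sup_{t\in\mathcal T}t'Vt\le r^2\Big\}.$$

*Then for $x\ge1$,*

$$P\Big(\|A\|_{\mathcal T}>C\big(E[\|Q^{1/2}G\|_{\mathcal T}]+r\sqrt{k+x^2}\big),\ H\Big)\le e^{-x^2}.\tag{3.2}$$

*In particular, for every compact convex $\mathcal V$,*

$$P\Big(\|A\|_{\mathcal T}>C\big(d^{1/4}\sqrt{\Gamma\sigma}+\sigma x\big),\ V\in\mathcal V\Big)\le e^{-x^2}.\tag{3.3}$$

**Theorem 3.2.** *(a) Let $(A,V)$ satisfy (1.2), with $V$ almost surely in a compact convex set $\mathcal V$. On an extension of the space there are a standard normal vector $G$ and a random matrix $\Sigma\in\mathcal V$, independent of $G$, such that*

$$A=E\big[Cd^{1/4}\Sigma^{1/2}G\mid\mathscr F\big].$$

*(b) For every $d$ there are a compact convex set $\mathcal V$, a norm on $\mathbb R^d$ and a canonical pair with $V\in\mathcal V$ and $\|A\|\ge d^{1/4}$, such that $E[\|M_\infty\|]\le C$ for every continuous local martingale with $M_0=0$ and $\langle M\rangle_\infty\in\mathcal V$. Thus the order $d^{1/4}$ in (a) is optimal, even if $\Sigma^{1/2}G$ may be replaced by any such $M_\infty$.*

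**Remark 3.1.** For general $\mathcal T$ and $\mathcal V$, the inequality (1.4), with $Q$ of largest determinant in $\mathcal V$, bounds $\|A\|_{\mathcal T}$ by a quantity of order $\sigma\sqrt d$. For nonrandom $V$ the correct worst-case order is $\Gamma$. The leading term in (3.3) is the geometric mean of these two.

**Remark 3.2.** In contrast with §2, the quadratic variation cannot in general be compared with $V$ itself. Let $u$ be uniform on three unit vectors of the plane that sum to zero, and take $A=u/10$ and $V=uu'$. The function $e^{z/10-z^2/2}$ is at most $1+z/10$ for $|z|\le1$, at most $e^{-2/5}$ for $|z|>1$, and never exceeds $e^{1/200}$. Hence (1.2) holds. A continuous martingale from $0$ with $E[\langle M\rangle_\infty\mid u]\preceq\kappa V$ stays on the line through $u$, so it reveals $u$ as soon as it leaves the origin. Optional stopping at the first time $|M|=\epsilon$, with $\epsilon\to0$, gives $E[\langle u,M_\infty\rangle]=0$. So $A\ne E[M_\infty\mid u]$, whatever the constant $\kappa$.

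**Remark 3.3.** The proof of Theorem 3.2(a) uses only centering and the tail bound (3.5) below. For $\mathcal V=\{I\}$, a small multiple of any vector as in Lemma 2.1 with $b=1$ satisfies that bound by generic chaining (Talagrand, 2021). The argument then proves Lemma 2.1.

*Proof of Theorem 3.1.* After a linear change of variables, $Q=I$. By monotone approximation we may take $\mathcal T$ finite. Put

$$A_1=(I+V)^{-1}A,\qquad U=V(I+V)^{-1},\qquad\xi=\big(A'(I+V)^{-1}A\big)^{1/2}.$$

We integrate (1.2) against the normal law with covariance $I$ and an arbitrary mean $\theta$. This gives

$$E\Big[\det(I+V)^{-1/2}\exp\Big(\frac{\xi^2}2+\langle\theta,A_1\rangle-\frac12\theta'U\theta\Big)\Big]\le1.$$

We have both $U\preceq I$ and $U\preceq V$. By Markov's inequality, applied with suitable multiples of $\theta$ and $t$, each of the events

$$H\cap\{\xi>y\},\qquad H\cap\{\langle t,A_1\rangle>ry\},\qquad H\cap\{\langle\theta,A_1\rangle>|\theta|y\}\tag{3.4}$$

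has probability at most $e^{(k-y^2)/2}$, for $y>0$, $t\in\mathcal T$ and $\theta\in\mathbb R^d$. On $H$, the Cauchy–Schwarz inequality gives

$$\langle t,A-A_1\rangle\le\big(t'V(I+V)^{-1}Vt\big)^{1/2}\xi\le r\xi.$$

By the majorizing measure theorem (Talagrand, 1987, 2021), there are sets $\mathcal T_j\subset\mathcal T$, $j\ge0$, with at most $2^{2^j}$ points, such that the nearest points $t_j\in\mathcal T_j$ to any $t\in\mathcal T$ satisfy

$$\sum_j2^{j/2}|t-t_j|\le CE[\|G\|_{\mathcal T}].$$

Let $j_0$ be the least integer with $2^{j_0}\ge k+x^2$, and let $y_j=3\cdot2^{j/2}$. Exclude the first two kinds of event in (3.4) with $y=y_{j_0}$ and $t\in\mathcal T_{j_0}$. For each $j>j_0$, exclude the third kind with $y=y_j$ and $\theta\in\mathcal T_j-\mathcal T_{j-1}$. The total excluded probability is at most

$$\sum_{j\ge j_0}2^{2^{j+1}}e^{-4\cdot2^j}\le e^{-x^2}.$$

On the rest of $H$, every $t\in\mathcal T$ satisfies

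$$\langle t,A\rangle\le2ry_{j_0}+\sum_{j>j_0}y_j|t_j-t_{j-1}|,$$

and (3.2) follows.

For (3.3), we may assume $\mathcal T\ne\{0\}$. We may also assume that $\mathcal V$ consists of invertible matrices, by adding $\epsilon I$ to $V$ and $\mathcal V$ and letting $\epsilon\to0$. As in Kiefer and Wolfowitz (1960), let $\Sigma_0$ maximize the determinant on $\mathcal V$. Differentiating along segments gives $\operatorname{tr}(\Sigma_0^{-1}\Sigma)\le d$ for all $\Sigma\in\mathcal V$. For $Q=L\Sigma_0$ and $V\in\mathcal V$, we thus have

$$\log\det(I+Q^{-1}V)\le d/L,\qquad E[\|Q^{1/2}G\|_{\mathcal T}]\le\sqrt L\,\Gamma.$$

Apply (3.2) with $L=\sigma\sqrt d/\Gamma$, $k=d/L$ and $r=\sigma$. □

*Proof of Theorem 3.2.* (a) Since $V$ is bounded, $A$ has exponential moments, and differentiating (1.2) at $\theta=0$ gives $E[A]=0$. By (3.3), the vector $Y=A/(Cd^{1/4})$ satisfies

$$P(\|Y\|_{\mathcal T}>\Gamma+\sigma x)\le e^{-x^2},\qquad x\ge1,\tag{3.5}$$

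for every $\mathcal T$. We claim that for every convex Lipschitz function $f$,

$$E[f(Y/C)]\le\max_{\Sigma\in\mathcal V}E[f(\Sigma^{1/2}G)].\tag{3.6}$$

Subtracting an affine function, we may assume $f\ge f(0)=0$. Let $m$ be any number larger than the right side of (3.6), and let $y\ge7m$. Take for $\mathcal T$ the polar of the convex set $\{f\le y\}$. Then $\{f>y\}=\{\|\cdot\|_{\mathcal T}>1\}$. By convexity $\|\cdot\|_{\mathcal T}\le1+f/y$, so $\Gamma\le2$.

Let $\bar\Phi$ be the standard normal tail, and define $x\ge1$ by $\bar\Phi(x)=m/y$. For $t\in\mathcal T$ and $\Sigma\in\mathcal V$, Markov's inequality gives $P(\langle t,\Sigma^{1/2}G\rangle>1)\le m/y$. Hence $\sigma x\le1$. By (3.5),

$$P(f(Y/3)>y)=P(\|Y\|_{\mathcal T}>3)\le e^{-x^2}\le C\bar\Phi(x)^{3/2}=C(m/y)^{3/2}.$$

Integrating in $y$ gives $E[f(Y/3)]\le C_1m$ with an absolute constant $C_1\ge1$. By convexity $E[f(Y/(3C_1))]\le m$, which proves (3.6).

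The probability measures on $\mathcal V$ form a compact convex set. By the minimax theorem (Fan, 1953), there is a single law for $\Sigma$, taken independent of $G$, such that $E[f(Y/C)]\le E[f(\Sigma^{1/2}G)]$ for all convex Lipschitz $f$. By Strassen (1965), this domination is equivalent to the existence of a coupling with $Y/C=E[\Sigma^{1/2}G\mid Y]$. Drawing $(\Sigma,G)$ conditionally independently of $\mathscr F$ given $Y$ proves (a).

(b) Let $a=d^{1/4}$, $\epsilon=2/\sqrt d$ and $\delta=e^{-a^2/2}/(2d)$. Half-spaces have VC dimension $d+1$, so their empirical probabilities from $n$ independent samples have expected uniform error at most $C\sqrt{d/n}$ (Vershynin, 2018, §8.3). Hence there are points $y_1,\dots,y_n$ of the cube $\{\pm d^{-1/2}\}^d$, with $n\le Cd/\delta^2$, whose empirical law is within $\delta$ of the uniform law on the cube on every set $\{|\langle\theta,\cdot\rangle|>z\}$.

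Let $y$ have this empirical law. The function $\bar h$ is even and nondecreasing on $[0,\infty)$, and $|\langle\theta,y\rangle|\le|\theta|$. Integrating tails and using (2.8),

$$E[\bar h(\langle\theta,y\rangle)]\le e^{a^2|\theta|^2/(2d)}+\delta\big(\bar h(|\theta|)-1\big)\le e^{a^2|\theta|^2/(2d)}+\frac{|\theta|^2}{2d}\le e^{\epsilon|\theta|^2/2}.$$

So $A=\pm ay$, with an independent fair sign, and $V=yy'+\epsilon I$ form a canonical pair. Take

$$\mathcal V=\{S+\epsilon I:S\succeq0,\ \operatorname{tr}S\le1\}.$$

Let $\|v\|$ be the maximum of $|\langle u,v\rangle|$ as $u$ runs over $y_1,\dots,y_n$ and the coordinate vectors. Then $\|A\|=d^{1/4}$.

Let $M$ be as in the statement. We split it with decreasing projections, in the manner of Cuculescu (1971). Put $N_t=\int_0^tP_v\,dM_v$, where initially $P=I$. Whenever the restriction of $\langle N\rangle$ to the range of $P$ acquires the eigenvalue $2\epsilon$, remove that eigenspace from the range of $P$. This happens at most $d$ times. Later increments of $\langle N\rangle$ annihilate the removed vectors, so these remain eigenvectors with eigenvalue $2\epsilon$. Therefore $\langle N\rangle_\infty\preceq2\epsilon I$.

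Let $\Pi$ be the projection onto the whole removed space, and let $\ell$ be its rank. A unit vector $u$ removed at time $t$ lay in the range of $P$ until then, so $u'\langle M\rangle_tu=u'\langle N\rangle_tu=2\epsilon$. Consequently

$$2\epsilon\ell\le\operatorname{tr}(\Pi\langle M\rangle_\infty)\le1+\epsilon\ell.$$

This gives $\epsilon\ell\le1$, and so $\operatorname{tr}\langle M-N\rangle_\infty\le\operatorname{tr}(\Pi\langle M\rangle_\infty)\le2$. By the usual bound for a maximum of sub-Gaussian variables,

$$E[\|M_\infty\|]\le E[|M_\infty-N_\infty|]+E[\|N_\infty\|]\le\sqrt2+\sqrt{4\epsilon\log(2n+2d)}.$$

The right side is at most $C$, because $\log(2n+2d)\le C\sqrt d$. □

## 4 Inequalities for Martingale Difference Sequences

For a normed space $\mathbb X=(\mathbb R^d,\|\cdot\|)$, consider the compact convex set

$$\mathcal V_{\mathbb X}=\operatorname{conv}\{xx':\|x\|\le1\}=\Big\{\sum_ix_ix_i':\sum_i\|x_i\|^2\le1\Big\}.$$

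With $\mathcal T$ the dual unit ball, (3.1) gives $\sigma=1$. The corresponding $\Gamma=\Gamma(\mathbb X)$ is the Gaussian type 2 constant of $\mathbb X$, defined with first moments.

**Theorem 4.1.** *Let $\{X_i\}$ be a martingale difference sequence in a $d$-dimensional normed space $\mathbb X$, with $E[\|X_i\|^2]<\infty$, and let $T$ be a finite stopping time. Then for $v>0$ and $x\ge1$,*

$$P\Big(\Big\|\sum_{i=1}^TX_i\Big\|>C\sqrt v\big(d^{1/4}\Gamma(\mathbb X)^{1/2}+x\big),\ \ \sum_{i=1}^T\big(\|X_i\|^2+E[\|X_i\|^2\mid\mathscr F_{i-1}]\big)\le v\Big)\le e^{-x^2}.$$

*Proof.* Theorem 3.1 of de la Peña and Pang (2009) states that a stopped square-integrable real martingale is canonical when $B^2$ is the sum of its two quadratic variations. Applied to each sequence $\langle\theta,X_i\rangle$, it gives (1.2) for

$$A=\sum_{i\le T}X_i,\qquad V=\sum_{i\le T}\big(X_iX_i'+E[X_iX_i'\mid\mathscr F_{i-1}]\big).$$

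On the event in question $V/v\in\mathcal V_{\mathbb X}$, so (3.3) applies to $(A/\sqrt v,V/v)$. □

**Remark 4.1.** No smoothness of the norm is assumed. We do not know whether the factor $d^{1/4}$ is needed for martingales. In 2-smooth spaces it is not, by Pinelis (1994).

The next theorem shows that this improvement for smooth norms cannot be obtained from the canonical assumption. Define

$$K(\mathbb X)=\sup\big\{E[\|A\|]:(A,V)\text{ satisfies (1.2) and }V\in\mathcal V_{\mathbb X}\big\}.$$

For an infinite-dimensional Banach space, let $K$ be the supremum over its finite-dimensional subspaces. Let $\Delta(\mathbb X)$ be the Banach–Mazur distance from $\mathbb X$ to Euclidean space.

**Theorem 4.2.** *(a) For every finite-dimensional $\mathbb X$,*

$$\big(\log_+(\Delta(\mathbb X)^2/2)\big)^{1/2}\le K(\mathbb X)\le\Delta(\mathbb X).$$

*Consequently, a real Banach space has $K<\infty$ if and only if it is isomorphic to a Hilbert space.*

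*(b) For real $m\times m$ matrices with the operator norm, $m\ge2$,*

$$\tfrac12m^{1/4}\le K\le3m^{1/4}.$$

**Remark 4.2.** If $V$ is required to be nonrandom, the supremum is finite in every space of type 2, by Lemma 2.1. For martingales with $\sum_iE[\|X_i\|^2]\le1$, the expected norm of the sum is at most $\sqrt{p-1}$ in $\ell_p^d$, $2<p<\infty$, and at most $C\sqrt{\log m}$ in the operator norm. In contrast, $K(\ell_p^d)^2\ge(1-2/p)\log d-\log2$.

*Proof.* (a) Write $\Delta=\Delta(\mathbb X)$, and choose coordinates with $\|x\|\le|x|\le\Delta\|x\|$. Expanding (1.2) to second order at $\theta=0$ gives $E[|A|^2]\le E[\operatorname{tr}V]\le\Delta^2$. This is the upper bound.

For the lower bound we use the criterion of Lindenstrauss and Pełczyński (1968); see also Pisier (1986, Chapter 2). It states that a Banach space is $D$-isomorphic to a Hilbert space if and only if $\sum_j\|y_j\|^2\le D^2\sum_i\|x_i\|^2$ whenever two finite families satisfy $\sum_j\langle\theta,y_j\rangle^2\le\sum_i\langle\theta,x_i\rangle^2$ for all functionals $\theta$.

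Let $\sqrt2<D<\Delta$. By the criterion, there are $V_0\in\mathcal V_{\mathbb X}$ and nonzero vectors $y_j$ with $\sum_jy_jy_j'\preceq V_0$ and $\sum_j\|y_j\|^2=D^2$. Let $y=y_j/\|y_j\|$ with probability $\|y_j\|^2/D^2$, and define $a$ by $e^{a^2/2}=D^2/2$. By (2.8), $E[h(\langle\theta,y\rangle)]\le1+\theta'V_0\theta/2$. In particular

$$E[h(\langle\theta,y\rangle)]\le e^{\theta'V_0\theta/2}\quad\text{for all }\theta.\tag{4.1}$$

Hence $A=\pm ay/\sqrt2$, with an independent fair sign, and $V=(V_0+yy')/2\in\mathcal V_{\mathbb X}$ form a canonical pair. It has $\|A\|^2=\log(D^2/2)$, and we let $D\uparrow\Delta$. The last assertion follows because the criterion involves only finitely many vectors at a time.

(b) We use the Frobenius inner product. A uniform signed permutation matrix $S$ has operator norm one, and $E[\langle\theta,S\rangle^2]=|\theta|^2/m$. So $V_0=I/m$ belongs to $\mathcal V_{\mathbb X}$. Let $y=\varepsilon_1\varepsilon_2'/m$, where $\varepsilon_1,\varepsilon_2$ are independent vectors of fair signs, and let $a=(m/2)^{1/4}$. Then $\|y\|=1$, and we check (4.1).

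If $|\theta|^2\ge a^2m$, then (4.1) follows from $h\le e^{a^2/2}$. Otherwise $a^2|\theta|^2/m^2\le1/2$. Replacing the two sign vectors in turn by Gaussian vectors can only increase the moment generating function. So, with $\lambda_i$ the singular values of $\theta$,

$$E[\cosh(a\langle\theta,y\rangle)]\le\prod_i\big(1-a^2\lambda_i^2/m^2\big)^{-1/2}\le e^{a^2|\theta|^2/m^2}\le e^{|\theta|^2/(2m)}.$$

As in (a), we get a canonical pair with $V\in\mathcal V_{\mathbb X}$ and $\|A\|=a/\sqrt2\ge m^{1/4}/2$.

For the upper bound we use the Gaussian perturbation of Catoni and Giulini (2017). Let $Z$ be the integral of $\exp(\langle\theta,A\rangle-\theta'V\theta/2)$ over $\theta=\lambda g_1g_2'$, where $\lambda>0$ and $g_1,g_2$ are independent standard normal vectors. Then $E[Z]\le1$.

Choose unit vectors $u,v$ with $u'Av=\|A\|$, and shift $g_1,g_2$ by $m^{1/4}u$ and $m^{1/4}v$. The shifted law has relative entropy $\sqrt m$. Under it, $g_1'Ag_2$ has mean $\sqrt m\|A\|$. For every matrix $x$, the variable $g_1'xg_2$ has second moment at most $(m+2\sqrt m+m)\|x\|^2\le4m\|x\|^2$. The variational formula for relative entropy gives

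$$\lambda\sqrt m\,\|A\|-2m\lambda^2-\sqrt m\le\log Z.$$

Taking expectations, $E[\|A\|]\le2\lambda\sqrt m+1/\lambda$. Choose $\lambda=m^{-1/4}$. □

## 5 Applications to Hypothesis Testing

Consider the regression model $y_i=\langle\beta,x_i\rangle+\varepsilon_i$. The design point $x_i$ is chosen from a compact set $\mathcal X\subset\mathbb R^d$ using the past, and $E[e^{\lambda\varepsilon_i}\mid\mathscr F_{i-1}]\le e^{\lambda^2/2}$ for all $\lambda$. Sampling ends at a stopping time $T\le n$. Under $\mathbf H_0:\beta=\beta_0$, optional stopping shows that

$$A=\frac1{\sqrt n}\sum_{i\le T}\big(y_i-\langle\beta_0,x_i\rangle\big)x_i,\qquad V=\frac1n\sum_{i\le T}x_ix_i'$$

form a canonical pair. Moreover $V$ lies in the convex hull $\mathcal V$ of $0$ and $\{xx':x\in\mathcal X\}$. Fix any norm and $\alpha\le1/e$. By (3.3), the test that rejects $\mathbf H_0$ when

$$\|A\|>C\Big(d^{1/4}\sqrt{\Gamma\sigma}+\sigma\sqrt{\log(1/\alpha)}\Big)$$

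has level at most $\alpha$ for every such design and stopping rule. The quantities $\Gamma$ and $\sigma$ involve only Gaussian vectors with nonrandom covariances. We have not computed $C$, so this gives the order of a valid critical value.

The lower bounds identify tests that should not be calibrated through (1.2) alone. Suppose that $\mathcal X$ is the operator-norm unit ball of the $m\times m$ matrices and that the statistic is the operator norm of $A$. The pair constructed in Theorem 4.2(b) has constant norm. So at every level $\alpha<1$, a critical value that is valid for all canonical pairs with $V\in\mathcal V$ is at least $m^{1/4}/2$. Matrix martingale inequalities (Tropp, 2012; Howard et al., 2020), which use the filtration, give the valid critical value $\sqrt{2\log(2m/\alpha)}$.
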